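\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{lemmaA}{Lemma A}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\title{Existence and non existence of Nash equilibria\\ for Shallow Lake type games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the deterministic shallow lake game among $n\geq2$ communities with logarithmic utility, each with its own discount rate and damage function. We prove that a stationary feedback Nash equilibrium exists on the whole state space. The net natural loss of the lake is any Lipschitz $C^1$ function that vanishes at zero and tends to $+\infty$. The damages are $C^1$ and nondecreasing, with slope bounded away from zero at infinity. The strategies have finitely many jumps in each bounded interval, and the values may jump too. The proof has three steps: i) a reduction of the Hamilton-Jacobi system to two regular systems of ordinary differential equations; ii) a verification result for chains of their solutions; iii) two continuation lemmas. When all discount rates are small, the equilibrium can be chosen to lead a clean lake to a steady state that is nearly Pareto optimal among steady states.

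Open-loop equilibria, instead, may fail to exist. For the standard lake with loss rate $1/2<b<3/4$ and quadratic damages, we find a nonempty open set of discount rates and damage weights for which no initial state admits a pure open-loop Nash equilibrium with finite payoffs.
\end{abstract}

\noindent\textbf{Key words.} Differential games, feedback Nash equilibrium, open-loop Nash equilibrium, heterogeneous discounting, non compact control space, convex-concave dynamics.

\section{Introduction}

This paper deals with the differential game from which the Shallow Lake model originates, and asks whether it has Nash equilibria when the players are not alike. The game is due to M\"aler, Xepapadeas and de Zeeuw \cite{MXZ}. For a single planner, Bartaloni \cite{Bar1} proved that an optimum exists when the dynamics is monotone; non monotone dynamics are treated in \cite{Bar2,KL}. If the damages are quadratic and the players share one discount rate, the game has a potential (compare \cite{DO}), and these theorems yield an open-loop equilibrium.

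Feedback, or Markov perfect, equilibria of the lake game have been studied for identical players, where the Hamilton-Jacobi system collapses to one equation. They are computed numerically in \cite{KPXZM} and analysed in the phase plane in \cite{DW}; see also \cite{Wag}. A general framework for discontinuous Markov strategies is developed in \cite{JW}. For unequal players, the closest existence theorem we know is that of Bressan and Priuli \cite{BP}. It concerns two players with dynamics $\dot x=u_1+u_2$, quadratic control costs and a common discount rate. We know of no existence theorem for feedback equilibria of the deterministic lake game with unequal players.

\medskip
We consider the state equation and the objectives
\[
\dot x=\sum_{j=1}^n u_j-g(x),\qquad \int_0^{+\infty}e^{-\rho_it}\left[\log u_i-D_i(x)\right]\dd t\quad(i=1,\dots,n),
\]
under the regularity and growth assumptions of Definition \ref{def:data}. These allow reversible, hysteretic and irreversible lakes, and put no restriction on the rates $\rho_i>0$. We prove three results.

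First, \emph{a feedback equilibrium always exists} (Theorem \ref{thm:feedback}). Its strategies are piecewise $C^1$ with a locally finite set of jumps, and every equilibrium path converges to a hyperbolic attractor. The equilibrium we build has infinitely many attractors, accumulating only at $+\infty$, and its values jump between their basins. We make no claim about continuous equilibria.

Second, \emph{patient communities can sustain efficiency without commitment} (Theorem \ref{thm:patient}). If all the rates are small, some feedback equilibrium leads a clean lake to a nearly Pareto optimal steady state. Moreover, the payoffs of any Pareto optimal steady state satisfying the non dominance condition \eqref{eq:nodom} are approximated by equilibrium payoffs, from every initial state below it. For a common damage function, the condition says that nobody receives more than nine tenths of the total loading. Limits of this kind go back to \cite{DL} for a symmetric linear-quadratic game, and to \cite{KPXZM} for the symmetric lake.

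Third, \emph{open-loop equilibria can fail to exist at every initial state} (Theorem \ref{thm:open}). With quadratic damages, this happens for an open set of preferences, with one very patient community and impatient opponents, whenever $g>0$ on $(0,+\infty)$ and $\log g$ is not a concave function of $x^2$. Some of the monotone lakes of \cite{Bar1} are of this kind. Thus the existence of an optimum does not carry over to the open-loop game once the discount rates differ.

\medskip
The difficulty with feedback equilibria is that the Hamilton-Jacobi equations form an implicit system, which cannot be solved for the derivatives across a certain singular hypersurface. Local solutions near a steady state are plentiful, as Tsutsui and Mino \cite{TM} found in a related game, but they may end on that hypersurface. With unequal players there is no phase plane in which to look for a global one.

Our construction never reaches the singular set. Given the state and the values, we reduce the system to one scalar equation for the velocity $\dot x$. When the values are close to those of a steady state, this equation has a \emph{slow} and a \emph{fast} root, and one may pass from one to the other as long as both are positive. At the fast root, all the communities but at most one are unable to stop the growth of pollution alone, so their values are allowed to jump. We use these two freedoms as controls, in order to keep the solution inside the region where the system is regular. The scheme is
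\[
\text{two roots}\ \longrightarrow\ \text{verification for chains of arcs}\ \longrightarrow\ \text{continuation from }+\infty\text{ to }0.
\]
The use of discontinuous feedbacks, and of jumps as a Markovian substitute for threats, is familiar from symmetric games \cite{DS,DW,JW}. What we add is a way to continue the solution of the full system globally.

The non existence proof is independent of this construction. The patient community is almost indifferent between a clean and a polluted lake. The others load more when the lake is clean, and this tips its preference towards whichever state is not being played. We exclude all equilibria, including the non convergent ones, by the tangent line and occupation measure arguments that are customary in turnpike theory.

\medskip
In the model, $x$ measures the phosphorus in the water and $u_i$ is the amount released by the farms of community $i$. The function $g$ is the natural loss net of recycling from the sediments; in the notation of \cite{Bar1}, $g=-F$. The standard lake of \cite{MXZ} corresponds to
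\begin{equation}\label{eq:standard}
g(x)=bx-\frac{x^2}{1+x^2},\qquad D_i(x)=c_ix^2\qquad(b,c_i>0).
\end{equation}
Each community gains from its own loading and suffers from the common stock. In an open-loop equilibrium it commits to a time path of loadings. In a feedback equilibrium it reacts to the current state of the water.

\section{The game and its Hamilton-Jacobi system}

\begin{definition}\label{def:data}
Throughout the paper $n\geq2$, $\rho_1,\dots,\rho_n>0$, and $g,D_1,\dots,D_n\in C^1([0,+\infty))$ satisfy, for some $L>0$:
\begin{align*}
&g(0)=0,\qquad |g'|\leq L,\qquad \lim_{x\to+\infty}g(x)=+\infty,\\
&D_i\geq0,\qquad D_i'\geq0,\qquad \liminf_{x\to+\infty}D_i'(x)>0.
\end{align*}
The set of admissible controls is $\Lambda:=\{u\in L^1_{loc}([0,+\infty)):u>0\text{ a.e.}\}$. Trajectories are nonnegative and locally absolutely continuous. If community $i$ uses $u\in\Lambda$ and the trajectory is $x$, its \emph{payoff} is
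\[
\B_i(x,u):=\int_0^{+\infty}e^{-\rho_it}\log u(t)\dd t-\int_0^{+\infty}e^{-\rho_it}D_i(x(t))\dd t,
\]
with $\B_i:=-\infty$ when the second integral diverges.
\end{definition}

\begin{rem}
The data \eqref{eq:standard} satisfy these assumptions for every $b>0$, and so do the dynamics of \cite{Bar1}. If the second integral converges, then $\int_0^{+\infty}e^{-\rho_it}x\dd t<+\infty$. All our trajectories satisfy $u\leq\dot x+Lx$, so an integration by parts gives $\int_0^{+\infty}e^{-\rho_it}u\dd t<+\infty$. Hence $\B_i$ is well defined in $[-\infty,+\infty)$.
\end{rem}

\begin{definition}\label{def:eq}
i) A profile $(u_1,\dots,u_n)\in\Lambda^n$ determines the solution of $\dot x=\sum_ju_j-g(x)$, $x(0)=x_0$. It is an \emph{open-loop equilibrium at} $x_0$ if all the payoffs are finite and no community can increase its payoff by changing its own control alone.

ii) Let $a_1,\dots,a_n:[0,+\infty)\to(0,+\infty)$ be left continuous, piecewise continuous with a locally finite set of jumps in $(0,+\infty)$, and of at most linear growth. Set $a_{-i}:=\sum_{j\neq i}a_j$ and $a_{-i}(0-):=a_{-i}(0)$. A \emph{deviation} of $i$ at $x_0$ is a pair $(x,u)$ with $u\in\Lambda$, $x(0)=x_0$ and, for almost every $t$,
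\[
\dot x(t)=u(t)+\beta(t)-g(x(t)),\qquad \beta(t)\text{ between }a_{-i}(x(t)-)\text{ and }a_{-i}(x(t)+).
\]
We call $(a_1,\dots,a_n)$ a \emph{feedback equilibrium} if for every $x_0\geq0$ the problem
\begin{equation}\label{eq:closed}
\dot x=\sum_ja_j(x)-g(x)\quad\text{a.e.},\qquad x(0)=x_0
\end{equation}
has a solution $x^*$ such that, for every $i$, the value $V_i(x_0):=\B_i(x^*,a_i(x^*))$ is finite and $V_i(x_0)\geq\B_i(x,u)$ for all deviations $(x,u)$ of $i$ at $x_0$.
\end{definition}

\begin{rem}
Finiteness in i) excludes the trivial profiles in which everybody floods the lake and nobody can avoid $-\infty$. In ii), the deviating community may choose any control and any of the resulting Filippov solutions, including those that slide along a discontinuity. Chattering between several loadings would give it nothing more, because $\log$ is concave.
\end{rem}

\begin{rem}\label{rem:potential}
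Let $\rho_i=\rho$ and $D_i=c_ix^2$ for all $i$. A unilateral change of control changes $\B_i$ by $c_i$ times the change in $\int_0^{+\infty}e^{-\rho t}(\sum_jc_j^{-1}\log u_j-x^2)\dd t$. This functional is maximized by $u_j=cu_*/c_j$, where $1/c=\sum_j1/c_j$ and $u_*$ is optimal for a single planner with damage $cx^2$. So for the dynamics of \cite{Bar1}, where $u_*$ exists, there is an open-loop equilibrium at every $x_0$.
\end{rem}

Where the values are smooth, the equilibrium conditions read
\begin{equation}\label{eq:HJ}
V_i'=-\frac1{a_i},\qquad \rho_iV_i+D_i=\log a_i-\frac f{a_i},\qquad f=\sum_ja_j-g.
\end{equation}
We take as unknowns $s_i:=\exp(\rho_iV_i+D_i)$. Thus $s_i$ is the constant loading that would give community $i$ its value if the state were frozen. The second relation in \eqref{eq:HJ} becomes $a_i\log(a_i/s_i)=f$.

For $y>0$, the map $a\mapsto a\log(a/y)$ is an increasing, strictly convex diffeomorphism from $(y/e,+\infty)$ onto $(-y/e,+\infty)$. Call $A(y,\cdot)$ its inverse. The function $A$ is smooth, positively homogeneous of degree one, increasing in both variables and strictly concave in the second. Moreover
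\[
A(y,0)=y,\qquad A(y,ey)=ey,\qquad \partial_fA=\frac A{A+f},\qquad \lim_{f\to+\infty}\frac{A(y,f)}f=0.
\]
For $s\in(0,+\infty)^n$ we set $|s|:=\sum_is_i$ and
\[
\Psi_s(f):=\sum_iA(s_i,f)-f\qquad\left(f>-\min_is_i/e\right).
\]
With $a_i=A(s_i,f)$, the third relation in \eqref{eq:HJ} is $\Psi_s(f)=g$. A root of $\Psi_s(f)=\gamma$ is called \emph{slow} if $\Psi_s'(f)>0$, and \emph{fast} if $\Psi_s'(f)<0$. Community $i$ is \emph{blocked} at a root if $a_i<f$, that is, if $\sum_{j\neq i}a_j>\gamma$.

\begin{proposition}\label{prop:roots}
\emph{i)} Each of the two roots is unique when it exists, and is a smooth function on an open set of pairs $(s,\gamma)$. The fast root is positive, and the slow root has the sign of $\gamma-|s|$. For every compact $Q\subset(0,+\infty)^n$ there is $\delta>0$ such that, for $s\in Q$, the fast root exists when $\gamma\leq|s|+\delta$ and the slow root exists when $\bigl|\gamma-|s|\bigr|\leq\delta$.

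\emph{ii)} At a fast root $f$, community $i$ is blocked if and only if $f>es_i$. At most one community is not blocked.

\emph{iii)} There is $\epsilon_n\in(0,1)$, depending only on $n$, with the following property. At a fast root with $|s|\leq\gamma\leq(1+\epsilon_n)|s|$, every community $k$ such that $\sum_{i\neq k}s_i\geq\gamma/10$ is blocked.
\end{proposition}

\begin{proof}
i) The function $\Psi_s$ is strictly concave, with $\Psi_s(0)=|s|$, $\Psi_s'(0)=n-1>0$ and $\Psi_s(+\infty)=-\infty$. So it has a positive maximum point, and its maximum exceeds $|s|$. The claims follow from the implicit function theorem and compactness.

ii) Since $f=a_i\log(a_i/s_i)$, the inequality $a_i<f$ is equivalent to $a_i>es_i$, hence to $f>es_i$. The condition $\Psi_s'(f)<0$ means $\sum_ia_i/(a_i+f)<1$. So at most one term of this sum is $\geq1/2$.

iii) The function $t\mapsto\log t+e(1-t)$ is concave, positive at $1/10$ and zero at $1$. Choose $\epsilon_n$ so that it exceeds $e\epsilon_n$ on $[1/10,1-1/n]$. By homogeneity let $\gamma=1$, and suppose that $k$ is not blocked. By ii), $s_k$ is the largest component. Hence $t:=\sum_{i\neq k}s_i$ lies in $[1/10,1-1/n]$, and
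\[
es_k\geq e(1-t-\epsilon_n)>\log(1/t).
\]
This says that $A(t,es_k)>1$. For $f>0$ the ratio $A(y,f)/y=A(1,f/y)$ decreases in $y$, so $A(\cdot,f)$ is subadditive. Therefore
\[
\Psi_s(es_k)=\sum_{i\neq k}A(s_i,es_k)\geq A(t,es_k)>1.
\]
The fast root is then larger than $es_k$, and $k$ is blocked by ii), a contradiction.
\end{proof}

\begin{definition}
A \emph{slow arc} (respectively, \emph{fast arc}) is a $C^1$ solution $s$, on a nondegenerate compact interval of states, of
\begin{equation}\label{eq:arc}
s_i'=s_iD_i'(x)-\rho_i\frac{s_i}{a_i},\qquad a_i=A(s_i,f)\qquad(i=1,\dots,n),
\end{equation}
where $f$ is the slow (respectively, fast) root of $\Psi_s(f)=g(x)$. Along an arc, $f$ and the $a_i$ are $C^1$ functions of $x$. The common endpoint $z$ of two adjacent arcs is:
\begin{itemize}
\item a \emph{crossing} if $s(z-)=s(z+)$ and $f(z-),f(z+)>0$;
\item a \emph{threshold} if $f(z-)<0<f(z+)$ and $s_i(z-)\geq s_i(z+)$ for all $i$, with equality for every $i$ that is not blocked at $z+$.
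\end{itemize}
A \emph{chain} is a locally finite subdivision of $[0,+\infty)$ into arcs such that every junction is a crossing or a threshold, $\inf s_i>0$ for all $i$, the zeros of $f$ form an unbounded set, and $f'<0$ at each of them. At a junction, all functions take their left limits.
\end{definition}

\begin{rem}\label{rem:Delta}
The right hand side of \eqref{eq:arc} is continuous in $x$ and smooth in $s$, so arcs exist locally and depend continuously on their initial data. Define
\[
\Delta:=g(x)-|s|,\qquad \sigma(x,s):=\sum_i\left(s_iD_i'(x)-\rho_i\right)-g'(x).
\]
Along every arc,
\begin{equation}\label{eq:Delta}
-\Delta'=\sigma+\sum_i\rho_i\left(1-\frac{s_i}{a_i}\right).
\end{equation}
On a slow arc $f$ has the sign of $\Delta$, and $\Delta=(n-1)f+O(f^2)$. At a zero of $f$ we therefore have $a_i=s_i$ and $f'=-\sigma/(n-1)$.
\end{rem}

\begin{proposition}\label{prop:verif}
The functions $a_1,\dots,a_n$ of a chain form a feedback equilibrium, provided they grow at most linearly. The values are the decreasing functions
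\[
V_i=\frac{\log s_i-D_i}{\rho_i}.
\]
If $x_0$ is not a threshold, \eqref{eq:closed} has a unique solution. If it is, the equilibrium path is the decreasing solution. In both cases the path converges monotonically to a zero of $f$.
\end{proposition}

\begin{proof}
Define $V_i$ by the formula above. Then \eqref{eq:HJ} holds on each arc, and $V_i$ can only jump downwards.

We first describe the solutions of $\dot x=f(x)$. We have $f(0)=\sum_ja_j(0)>0$, and $f(z+)>0$ at every junction $z$. If $f(x_0)>0$, the solution increases, goes through finitely many crossings and no threshold, and tends to the first zero of $f$ on the right of $x_0$. If $f(x_0)<0$, it decreases to a zero of $f$ in the same arc. If $f(x_0)=0$, it is constant. Uniqueness can fail only when $x_0$ is a threshold. Call this path $x^*$.

Now let $(x,u)$ be a deviation of $i$. Write $V_i=V^c+V^d$, where $V^c$ is locally Lipschitz and $V^d$ is a left continuous, nonincreasing step function. If $V^d$ jumps at $z$, then $i$ is blocked at $z+$, so $a_{-i}>g$ on some interval $(z,z+\eta)$. There $\dot x>0$, whatever $u$ is. Hence a trajectory that has entered $(z,+\infty)$ never leaves it, and $t\mapsto V^d(x(t))$ is nonincreasing.

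We claim that for almost every $t$
\begin{equation}\label{eq:ver}
\frac{\mathrm d}{\mathrm dt}V^c(x(t))+\log u(t)-\log s_i(x(t))\leq0.
\end{equation}
If $x(t)$ is not a junction, then $\dot x=u-a_i+f$. By \eqref{eq:HJ}, the left hand side equals $\log(u/a_i)-u/a_i+1\leq0$. At almost every time at which $x(t)$ is a junction $z$, both $\dot x$ and the derivative of $V^c(x)$ vanish. Since $a_i-f\leq a_ie^{-f/a_i}=s_i$ on both sides of $z$, at those times
\[
u=g(z)-\beta\leq\max_\pm\,(a_i-f)(z\pm)\leq\max_\pm s_i(z\pm)=s_i(z).
\]
This proves \eqref{eq:ver}. Recalling that $\log s_i=\rho_iV_i+D_i$, we multiply by $e^{-\rho_it}$ and integrate:
\begin{equation}\label{eq:ver2}
\int_0^Te^{-\rho_it}\left[\log u-D_i(x)\right]\dd t\leq V_i(x_0)-e^{-\rho_iT}V_i(x(T)).
\end{equation}
Since $\inf s_i>0$, we have $-\rho_iV_i\leq D_i+C$ for a constant $C$. If $\B_i(x,u)>-\infty$, then $e^{-\rho_iT}D_i(x(T))\to0$ along a sequence $T\to+\infty$. Hence $\B_i(x,u)\leq V_i(x_0)$.

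For $(x,u)=(x^*,a_i(x^*))$, the function $V^d(x^*)$ is constant and \eqref{eq:ver} is an equality almost everywhere. So \eqref{eq:ver2} is an equality too. As $x^*$ is bounded, its payoff is $V_i(x_0)$.
\end{proof}

\section{Continuation lemmas}

In this section we fix $\epsilon\in(0,1)$ and $X>0$ such that
\begin{equation}\label{eq:X}
g\geq1\quad\text{and}\quad gD_i'>L+n\rho_i\quad\text{in }[X,+\infty),\text{ for all }i.
\end{equation}
Every large $X$ has this property. For $z\geq X$ let $\bar s(z):=(g(z)/n,\dots,g(z)/n)$. At the point $(z,\bar s(z))$ we have $\Delta=0$ and $\sigma>0$. By Remark \ref{rem:Delta}, a slow arc $\ell_z$ passes through this point, with $f(z)=0$ and $f'(z)<0$. We restrict $\ell_z$ to a neighbourhood of $z$ in which $f$ has no other zero and
\begin{equation}\label{eq:near}
e^{-\epsilon}g/n<s_i<e^{\epsilon}g/n\qquad\text{for all }i.
\end{equation}

\begin{lemma}\label{lem:above}
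The arc $\ell_X$ can be continued over $[X,+\infty)$ by a locally finite family of arcs satisfying \eqref{eq:near}. Every junction is a crossing or a threshold, the zeros of $f$ are unbounded, and $f'<0$ at each of them.
\end{lemma}

\begin{proof}
Consider the fast root at $(z,\bar s(z))$, with $z\geq X$. The components $s_i$ are equal, so all the communities are blocked, by Proposition \ref{prop:roots} ii). Since $a_i>s_i$, relations \eqref{eq:arc} and \eqref{eq:X} give $s_i'>L/n$. These strict inequalities, together with \eqref{eq:near}, hold on an open neighbourhood of the graph of $\bar s$.

By compactness we can then choose $X=X_0<X_1<\dots\to+\infty$ with the following property. For each $k$, the fast arc through $(X_{k+1},\bar s(X_{k+1}))$ exists on $[X_k,X_{k+1}]$, and there it satisfies \eqref{eq:near}, $s_i'>L/n$ and $a_i<f$ for all $i$. As $g'\leq L$, this arc has
\begin{equation}\label{eq:drop}
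s_i(X_k)<g(X_k)/n\qquad\text{for all }i.
\end{equation}

For a small $\tau_k>0$ we cover $[X_k,X_{k+1}]$ with three pieces:
\begin{itemize}
\item $\ell_{X_{k+1}}$ on $[X_{k+1}-\tau_k,X_{k+1}]$;
\item on $[X_k+\tau_k,X_{k+1}-\tau_k]$, the fast arc that agrees with $\ell_{X_{k+1}}$ at the right endpoint;
\item $\ell_{X_k}$ on $[X_k,X_k+\tau_k]$.
\end{itemize}
As $\tau_k\to0$, the middle piece converges uniformly to the fast arc considered before. So for $\tau_k$ small it exists, satisfies \eqref{eq:near}, and has all communities blocked. The point $X_{k+1}-\tau_k$ is a crossing. At $z=X_k+\tau_k$ we have $f(z-)<0<f(z+)$, and $s_i(z-)>s_i(z+)$ by \eqref{eq:drop}. So $z$ is a threshold. The zeros of $f$ are exactly the points $X_k$.
\end{proof}

Below $X$ we have no information on the sign of $\sigma$, and $g$ may even be negative. The next lemma is the main step. Set
\[
\underline s:=\min_i\frac{g(X)}ne^{-D_i(X)}.
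\]

\begin{lemma}\label{lem:below}
The arc $\ell_X$ can be continued from $X$ down to $0$ by finitely many arcs, in such a way that every junction is a crossing or a threshold, $f'<0$ at every zero of $f$, and
\[
s_i\geq\underline s,\qquad \Delta\leq\epsilon\underline s\qquad\text{in }[0,X].
\]
At each threshold $z$, the arc on the right is fast and $\Delta(z+)>0$. Only one component of $s$ jumps at $z$, by at most $2\epsilon\underline s$. The construction runs from right to left, and when it reaches $z$ this component can be chosen freely among the communities blocked at $z+$.
\end{lemma}

\begin{proof}
\emph{A priori bounds.} We shall move to the left from $(X,\bar s(X))$ along arcs, and through jumps that increase a component of $s$ and end with $|s|\leq g+1$. Along an arc, $s_ie^{-D_i}$ is decreasing in $x$. Also $s_i'\geq-e\rho_i$, because $a_i>s_i/e$. Hence $s$ will stay in the compact set
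\[
Q:=\left\{s:\ s_i\geq\underline s\text{ for all }i,\ |s|\leq S\right\},\qquad S:=\max_{[0,X]}g+1+eX\sum_i\rho_i.
\]
On arcs with values in $Q$, both $|\Delta'|$ and $\sum_i|s_i'|$ are bounded by
\[
K:=L+S\max_i\max_{[0,X]}D_i'+e\sum_i\rho_i.
\]
Take $\delta\leq\min\{1,\epsilon\underline s\}$ as in Proposition \ref{prop:roots} i). At the slow root, the sum in \eqref{eq:Delta} is a smooth function of $(s,\gamma)$ that vanishes for $\gamma=|s|$. So there is $C>0$ such that
\begin{equation}\label{eq:slow}
-\Delta'\leq\sigma+C\Delta\qquad\text{on slow arcs with }s\in Q,\ 0\leq\Delta\leq\delta.
\end{equation}
Since $\sigma$ is uniformly continuous on $[0,X]\times Q$, its oscillation along an arc of length $h$ is at most some $\omega(h)$, with $\omega(h)\to0$ as $h\to0$.

For an integer $N$ set $h:=X/N$ and
\[
z_k:=X-kh,\qquad \delta_k:=\left(2Kh+kh\,\omega(h)\right)e^{Ckh}\qquad(k=0,\dots,N).
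\]
Since $\delta_N=(2Kh+X\omega(h))e^{CX}$, we can fix $N$ so large that $\delta_N+Kh\leq\delta$.

\emph{Induction.} We build the arcs over one cell $[z_{k+1},z_k]$ at a time, so that
\begin{equation}\label{eq:ind}
\Delta(z_k+)\leq\delta_k,\qquad f(z_k+)>0\qquad(k=1,\dots,N).
\end{equation}
All the arcs below satisfy $\Delta\leq\delta_N+Kh\leq\delta$, and the slow ones also satisfy $\Delta\geq-\delta$. So they stay in a compact subset of the domain of the relevant root, and exist on the stated intervals.

In the first cell we follow $\ell_X$ to a point $z'>z_1$ with $0<\Delta(z')\leq Kh$, and then the fast arc down to $z_1$. This gives $\Delta(z_1+)\leq2Kh\leq\delta_1$.

Assume \eqref{eq:ind} for some $k<N$, and evaluate $\Delta$ and $\sigma$ at $z_k+$. The next arc starts from $s(z_k+)$ with $f>0$, so $z_k$ will be a crossing.

\textsc{Case I}: $\Delta\leq Kh$. We follow the fast arc over the whole cell. Then $\Delta\leq2Kh\leq\delta_{k+1}$ in the cell.

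\textsc{Case II}: $\Delta>Kh$ and $\sigma\leq0$. We follow the slow arc. Since $|\Delta'|\leq K$, we have $\Delta>0$, hence $f>0$, in the closed cell. By \eqref{eq:slow}, $-\Delta'\leq\omega(h)+C\Delta$ there. Gronwall's inequality gives
\[
\Delta(z_{k+1}+)\leq\left(\delta_k+h\omega(h)\right)e^{Ch}\leq\delta_{k+1}.
\]

\textsc{Case III}: $\Delta>Kh$ and $\sigma>0$. We follow the fast arc to a point $z\in(z_{k+1},z_k)$, so close to $z_k$ that $\Delta(z+)>0$ and $\sigma(z,s(z+))>0$. By Proposition \ref{prop:roots} ii), some community is blocked at $z+$. Let $j$ be any such community, let $\mathbf e_j$ be the $j$-th coordinate vector, and set
\[
\hat s:=s(z+)+\Delta(z+)\,\mathbf e_j.
\]
Then $|\hat s|=g(z)$. Moreover $\hat\sigma:=\sigma(z,\hat s)>0$, because $D_j'\geq0$. By \eqref{eq:Delta}, slow arcs satisfy $\sigma>0$ and $-\Delta'\geq\hat\sigma/2$ in a neighbourhood of $(z,\hat s)$.

For a small $\tau\in(0,Kh]$ we set $s(z-):=\hat s+\tau\mathbf e_j$ and follow the slow arc to the left. Along it $\Delta$ rises from $-\tau$ to $\tau$, and reaches $\tau$ at a point $z'\geq z-4\tau/\hat\sigma>z_{k+1}$. So $f(z-)<0$, and $z$ is a threshold at which only $s_j$ jumps, by $\Delta(z+)+\tau\leq2\delta$. The velocity $f$ has exactly one zero in $(z',z)$, with $f'<0$ there, and $f(z'+)>0$. From $z'$ we follow the fast arc down to $z_{k+1}$. Then $z'$ is a crossing and $\Delta(z_{k+1}+)\leq2Kh\leq\delta_{k+1}$.

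In each case \eqref{eq:ind} holds for $k+1$. After $N$ cells we reach $z_N=0$.
\end{proof}

\begin{theorem}\label{thm:feedback}
Under the assumptions of Definition \ref{def:data}, the game has a feedback equilibrium. Its strategies are piecewise $C^1$, with finitely many jumps in every bounded interval. Every equilibrium path converges monotonically to a point near which the closed loop velocity $f$ is $C^1$, and at which $f=0$ and $f'<0$.

For any given $\epsilon\in(0,1)$, the equilibrium can be chosen so that its values satisfy
\begin{equation}\label{eq:eff}
\sum_i\exp\left(\rho_iV_i(x)+D_i(x)\right)\geq e^{-\epsilon}g(x)\qquad\forall x\geq0.
\end{equation}
\end{theorem}

\begin{proof}
Lemmas \ref{lem:above} and \ref{lem:below} together produce a chain with $g\leq e^{\epsilon}|s|$, which is \eqref{eq:eff}. In $[X,+\infty)$ we have $\Psi_s(f)=g>0$, hence $f<nA(|s|,f)$. By the homogeneity and sublinearity of $A$, this gives $f\leq C_n|s|$, with $C_n$ depending only on $n$. By \eqref{eq:near}, $\sum_ia_i=f+g$ then grows at most linearly. Proposition \ref{prop:verif} concludes the proof.
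\end{proof}

\section{Patient communities and Pareto optimal steady states}

\begin{definition}
A \emph{steady state} is a pair $(z,u)\in[0,+\infty)\times(0,+\infty)^n$ with $\sum_iu_i=g(z)$. Its \emph{flow payoffs} are the numbers $\log u_i-D_i(z)$. It is \emph{$\eta$-Pareto optimal} if no steady state raises all the flow payoffs by more than $\eta$. For $\eta=0$ we call it \emph{Pareto optimal}.
\end{definition}

\begin{rem}
A steady state with flow payoffs $w_1,\dots,w_n$ is Pareto optimal if and only if
\begin{equation}\label{eq:pareto}
\sum_ie^{w_i+D_i(x)}\geq g(x)\qquad\forall x\geq0.
\end{equation}
We shall also use the \emph{non dominance condition}
\begin{equation}\label{eq:nodom}
\sum_{i\neq k}e^{w_i+D_i(x)}\geq\frac{g(x)}{10}\qquad\forall x\geq0,\ k=1,\dots,n.
\end{equation}
If all the $D_i$ equal one function $D$, the Pareto optimal steady states are the pairs $(z,u)$ in which $z$ maximizes $ge^{-D}$. For them, \eqref{eq:nodom} reduces to $u_k\leq\frac9{10}g(z)$ for all $k$.
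\end{rem}

\begin{theorem}\label{thm:patient}
Fix $g,D_1,\dots,D_n$ as in Definition \ref{def:data}, and $\eta>0$.

\emph{i)} If $\max_i\rho_i$ is small enough, there is a feedback equilibrium with an $\eta$-Pareto optimal steady state $(\bar x,a(\bar x))$ that attracts a neighbourhood of $[0,\bar x]$ in $[0,+\infty)$.

\emph{ii)} Let $(x_*,u^*)$ be a Pareto optimal steady state whose flow payoffs $w_i$ satisfy \eqref{eq:nodom}. If $\max_i\rho_i$ is small enough, there is a feedback equilibrium such that
\[
|\rho_iV_i(x_0)-w_i|\leq\eta\qquad\forall x_0\in[0,x_*],\ i=1,\dots,n.
\]
In both statements the ratios between the discount rates are arbitrary.
\end{theorem}

\begin{proof}
Fix $X$ so that \eqref{eq:X} holds whenever all $\rho_i\leq1$. Then $X$ and $\underline s$ depend neither on the rates nor on $\epsilon$. Take the chain of Theorem \ref{thm:feedback} and set $W_i:=\rho_iV_i=\log s_i-D_i$. On the arcs in $[0,X]$ we have $|W_i'|=\rho_i/a_i\leq e\rho_i/\underline s$. So, apart from its jumps, $W_i$ varies in $[0,X]$ by at most
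\[
\kappa:=eX\max_i\rho_i/\underline s.
\]

i) Let $\bar x\leq X$ be the smallest zero of $f$. It attracts a neighbourhood of $[0,\bar x]$, and this interval contains no threshold. Since $a_i(\bar x)=s_i(\bar x)$, the flow payoffs at $\bar x$ are the numbers $W_i(\bar x)$. Let $(z,u)$ be any steady state. By \eqref{eq:eff}, $u_i\leq e^\epsilon s_i(z)$ for some $i$. For this $i$,
\[
\log u_i-D_i(z)\leq W_i(z)+\epsilon\leq W_i(0)+\epsilon\leq W_i(\bar x)+\epsilon+\kappa.
\]
It is enough to take $\epsilon+\kappa\leq\eta$.

ii) Since $\log g-D_i\to-\infty$, we may also require that $X>x_*$ and $W_i(X)\leq w_i$ for all $i$. Take $\epsilon\leq\epsilon_n$.

We claim that at each threshold $z$ of Lemma \ref{lem:below} some blocked community $j$ has $W_j(z+)\leq w_j$. Otherwise $s_j(z+)>e^{w_j+D_j(z)}$ for every blocked $j$. If all the communities are blocked, \eqref{eq:pareto} then contradicts $\Delta(z+)>0$. If one community $k$ is not blocked, all the others are, and \eqref{eq:nodom} gives $\sum_{i\neq k}s_i(z+)\geq g(z)/10$. Since $0<\Delta(z+)\leq\epsilon|s(z+)|$, this contradicts Proposition \ref{prop:roots} iii).

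We always let such a $j$ be the component that jumps, so that $W_j(z-)\leq w_j+2\epsilon$. It follows that
\[
W_i\leq w_i+2\epsilon+\kappa\qquad\text{in }[0,X],\text{ for all }i.
\]
In particular $s_i(x_*)\leq e^{2\epsilon+\kappa}u_i^*$ for all $i$, while $\sum_is_i(x_*)\geq e^{-\epsilon}\sum_iu_i^*$ by \eqref{eq:eff}. Hence $s_i(x_*)\to u_i^*$, that is $W_i(x_*)\to w_i$, as $\epsilon,\kappa\to0$. For $x_0\leq x_*$ we have $W_i(x_*)\leq W_i(x_0)\leq w_i+2\epsilon+\kappa$, and the claim follows.
\end{proof}

\section{Occupation measures and non existence of open-loop equilibria}

From now on $D_i(x)=c_ix^2$, with $c_i>0$. By concatenation of controls, the shift $u_i(T+\cdot)$ of an open-loop equilibrium is an open-loop equilibrium at $x(T)$.

\begin{lemma}\label{lem:nec}
Let $(u_1,\dots,u_n)$ be an open-loop equilibrium with trajectory $x$, and set
\[
q_i(t):=\int_t^{+\infty}\exp\left(-\int_t^\tau\left(\rho_i+g'(x)\right)\right)x(\tau)\dd\tau.
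\]
\emph{i)} We have $q_i\geq x/(\rho_i+2L)$, and $2c_ixu_i\leq\rho_i+2L$ almost everywhere.

\emph{ii)} If $x$ is bounded and $\rho_i>2L$, then almost everywhere
\[
u_i=\frac1{2c_iq_i},\qquad \dot q_i=(\rho_i+g'(x))q_i-x,\qquad 2c_iu_i^2\leq(\rho_i+2L)e^{2\rho_i+3L}.
\]
\end{lemma}

\begin{proof}
The bound on $q_i$ follows from $x(\tau)\geq x(t)e^{-L(\tau-t)}$. Let $E$ be a bounded measurable set of times. For $0<|\theta|<1$, replace $u_i$ by $(1+\theta\chi_E)u_i$, and call $x^\theta$ the new trajectory. By the comparison formula used in \cite{Bar1},
\[
x^\theta(t)-x(t)=\theta\int_{E\cap[0,t]}\exp\left(-\int_\tau^th_\theta\right)u_i(\tau)\dd\tau,
\]
where $h_\theta$ is the difference quotient of $g$ between $x$ and $x^\theta$. We have $|h_\theta|\leq L$, and $h_\theta\to g'(x)$ as $\theta\to0$. The equilibrium property gives
\[
\log(1+\theta)\int_Ee^{-\rho_it}\dd t\leq c_i\int_0^{+\infty}e^{-\rho_it}(x^\theta+x)(x^\theta-x)\dd t.
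\]
Divide by $\theta<0$ and let $\theta\uparrow0$. By the theorems of Fatou and Tonelli,
\[
\int_Ee^{-\rho_it}\dd t\geq2c_i\int_Ee^{-\rho_it}u_iq_i\dd t.
\]
Hence $2c_iu_iq_i\leq1$ almost everywhere, which proves i).

In case ii), $(x^\theta+x)(x^\theta-x)/\theta$ is bounded by a constant times $e^{2Lt}$. Letting $\theta\downarrow0$, dominated convergence gives the opposite inequality. So $u_i=1/(2c_iq_i)$, and we use this continuous version. The equation for $q_i$ follows by differentiation, and implies $\dot q_i\leq(\rho_i+L)q_i$. Hence $u_i\geq u_i(t)e^{-\rho_i-L}$ in $[t,t+1]$, and so $x(t+1)\geq u_i(t)e^{-\rho_i-2L}$. Applying i) at time $t+1$ gives the last bound.
\end{proof}

\begin{theorem}\label{thm:open}
Let $g$ be as in Definition \ref{def:data}. Assume that $g>0$ in $(0,+\infty)$ and that $y\mapsto\log g(\sqrt y)$ is not concave. Then, for every $n\geq2$, there is a nonempty open set of parameters $(\rho_1,\dots,\rho_n,c_1,\dots,c_n)\in(0,+\infty)^{2n}$ for which the game has no open-loop equilibrium at any $x_0\geq0$.
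\end{theorem}

\begin{proof}
\emph{Choice of the parameters.} By Lemma A in the Appendix, there is $c_*>0$ such that the set $Z$ of maximum points of
\[
\psi(x):=\log g(x)-c_*x^2
\]
is a disconnected compact subset of $(0,+\infty)$. Let $\psi^*$ be the maximum. Fix $\xi_0<\xi_1$ in $Z$ with no point of $Z$ between them. On $Z$ we have
\begin{equation}\label{eq:Z}
g(x)=e^{\psi^*+c_*x^2},\qquad g'(x)=2c_*xg(x).
\end{equation}
Fix $r>2L$ so large that
\[
\lambda(x):=\frac rx+2c_*g(x)
\]
is strictly decreasing in $[\min Z,\max Z]$, and fix $\bar\lambda\in(\lambda(\xi_1),\lambda(\xi_0))$. Since $g(\xi_0)<g(\xi_1)$, there is $\mu>0$ such that
\[
H(x,y):=\frac y{g(x)}+\mu x^2\qquad\text{satisfies}\qquad H(\xi_0,\bar\lambda)=H(\xi_1,\bar\lambda).
\]
Write $\varepsilon:=(c_1-c_*)/\mu$. For $\eta>0$, let $\mathcal P_\eta$ be the nonempty open set of parameters defined by
\[
0<\varepsilon<\eta,\qquad \rho_1<\varepsilon^2,\qquad |\rho_j-r|<\eta\ \ (j\geq2),\qquad \Bigl|\sum_{j\geq2}\frac1{2c_j\varepsilon}-1\Bigr|<\eta.
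\]
We show that some $\mathcal P_\eta$ has the required property. If not, there is a sequence of equilibria, at arbitrary initial states, with parameters in $\mathcal P_\eta$ and $\eta\to0$. We omit the index of this sequence and discard finitely many terms when needed. Constants denoted by $C$ do not depend on the index. Set
\[
v:=\sum_{j\geq2}u_j,\qquad \av\phi:=\rho_1\int_0^{+\infty}e^{-\rho_1t}\phi(t)\dd t,\qquad J:=\av{\log u_1-c_1x^2}.
\]

\emph{Uniform bounds.} By Lemma \ref{lem:nec} i), $\dot x\leq C/x-g(x)$. So there is a fixed $M>\max Z$ such that $\dot x\leq-1$ when $x\geq M$. After a time shift we may assume that $x\leq M$ at all times. Then Lemma \ref{lem:nec} ii) applies to every $j\geq2$. Since $c_j\geq1/(4\varepsilon)$,
\begin{equation}\label{eq:v}
v\leq C\min\left\{\sqrt\varepsilon,\ \varepsilon/x\right\}.
\end{equation}

\emph{Estimate of $J$ from below.} Let $\zeta\in Z$ and $\alpha:=\frac14\min_{[\min Z,M]}g$. Let $\tilde x$ move from $x(0)$ to $\zeta$ at speed $\alpha$, and then stay there. Community $1$ can produce this trajectory with the control $\dot{\tilde x}+g(\tilde x)-v$, which lies in $[\alpha/2,C]$ by \eqref{eq:v}. The transit takes a time at most $M/\alpha$. Hence $J\geq\av{\log(g(\zeta)-v)}-c_1\zeta^2-C\rho_1$, and so
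\begin{equation}\label{eq:low}
J\geq\psi^*-\varepsilon\mu\zeta^2-(1+C\sqrt\varepsilon)\frac{\av v}{g(\zeta)}-C\varepsilon^2.
\end{equation}
In particular $J\geq\psi^*-1$.

Fix $m\in(0,\min Z)$ with $\log((1+L)m)<\psi^*-1$. If $x\leq m$ at all times, then $\av{u_1}\leq\av{\dot x}+Lm\leq(1+L)m$, and Jensen's inequality contradicts $J\geq\psi^*-1$. So, after another time shift, we may assume that $x(0)\geq m$. Estimate \eqref{eq:low} holds for the shifted equilibrium as well.

\emph{Estimate of $J$ from above.} Let $\Phi(y):=y-1-\log y\geq0$ and $G(x):=\int_m^x\mathrm dy/g(y)$. The state equation gives the identity
\[
\log u_1-c_1x^2=\psi(x)-\varepsilon\mu x^2-\frac v{g(x)}-\Phi\left(\frac{u_1}{g(x)}\right)+\frac{\mathrm d}{\mathrm dt}G(x).
\]
We have $G(x(0))\geq0$ and $G(x)\leq G(M)$. An integration by parts then shows that $\int_0^Te^{-\rho_1t}\frac{\mathrm d}{\mathrm dt}G(x)\dd t\leq G(M)$ for every $T$. Combining this with \eqref{eq:low}, we obtain for every $\zeta\in Z$
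\begin{multline}\label{eq:key}
\av{\psi^*-\psi(x)}+\av{\Phi\left(\frac{u_1}{g(x)}\right)}+\av{\frac v{g(x)}+\varepsilon\mu x^2}\\
\leq(1+C\sqrt\varepsilon)\frac{\av v}{g(\zeta)}+\varepsilon\mu\zeta^2+C\varepsilon^2.
\end{multline}

\emph{Passage to the limit.} Let $\pi:=\av{\chi_{\{x<m\}}}$. Since $\psi^*-\psi$ has a positive lower bound on $(0,m)$, \eqref{eq:key} gives $\pi\leq C(\varepsilon+\av v)$. On the other hand, \eqref{eq:v} gives $\av v\leq C\varepsilon+C\sqrt\varepsilon\,\pi$. Therefore
\begin{equation}\label{eq:small}
\av v\leq C\varepsilon,\qquad \pi\leq C\varepsilon,\qquad \av{v\chi_{\{x<m\}}}\leq C\varepsilon^{3/2}.
\end{equation}
So the first two terms in \eqref{eq:key} tend to zero, and this has two consequences. Along a subsequence, the occupation measures $\phi\mapsto\av{\phi(x)}$ on $[0,M]$ converge weakly to a probability measure $\nu$ supported in $Z$. Also, for every $\delta>0$ there is $C_\delta$ with $|y-1|\leq\delta+C_\delta\Phi(y)$ for all $y>0$; hence
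\[
\av{|\dot x|}\leq C\av{\left|\frac{u_1}{g(x)}-1\right|}+\av v\longrightarrow0.
\]

We now identify the limit of $v/\varepsilon$. The function $1/\lambda(x)=x/(r+2c_*xg(x))$ is $C^1$ in $[0,M]$. For $j\geq2$ set $d_j:=q_j-1/\lambda(x)$. Then $|d_j|\leq C$ and
\[
\dot d_j=(\rho_j+g'(x))d_j+R_j(x)-(1/\lambda)'(x)\,\dot x,\qquad R_j(x):=\frac{\rho_j+g'(x)}{\lambda(x)}-x.
\]
By \eqref{eq:Z}, $R_j$ converges uniformly in $[0,M]$ to a continuous function that vanishes on $Z$. Hence $\av{|R_j(x)|}\to0$. Since $\rho_j+g'\geq L$,
\[
L\av{|d_j|}\leq\av{\tfrac{\mathrm d}{\mathrm dt}|d_j|}+\av{|R_j(x)|}+C\av{|\dot x|}.
\]
The first term on the right equals $\rho_1(\av{|d_j|}-|d_j(0)|)\leq C\rho_1$. So $\av{|d_j|}\to0$.

Where $x\geq m$, both $q_j$ and $1/\lambda(x)$ are bounded away from zero. We have $v/\varepsilon=\sum_{j\geq2}(2c_j\varepsilon)^{-1}q_j^{-1}$, and the sum of the coefficients tends to $1$. Together with \eqref{eq:small}, this gives
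\[
\av{\left|v/\varepsilon-\lambda(x\vee m)\right|}\longrightarrow0.
\]
Divide \eqref{eq:key} by $\varepsilon$. Drop the first two terms, and the contribution of $\{x<m\}$ to the third. In the limit,
\begin{equation}\label{eq:limit}
\int H(x,\lambda(x))\dd\nu(x)\leq H\left(\zeta,\int\lambda\dd\nu\right)\qquad\forall\zeta\in Z.
\end{equation}

\emph{Conclusion.} Integrating \eqref{eq:limit} with respect to $\nu(\mathrm d\zeta)$ yields
\[
\iint\left(\lambda(x)-\lambda(\zeta)\right)\left(\frac1{g(x)}-\frac1{g(\zeta)}\right)\dd\nu(x)\dd\nu(\zeta)\leq0.
\]
Both $\lambda$ and $1/g$ are strictly decreasing on $Z$, so $\nu$ is the Dirac mass at some $\xi\in Z$. By \eqref{eq:limit}, $\xi$ minimizes $H_\xi:=H(\cdot,\lambda(\xi))$ over $Z$. By \eqref{eq:Z}, $H_\xi$ agrees on $Z$ with a convex function of $x^2$. Moreover
\[
H_\xi(\xi_0)-H_\xi(\xi_1)=\left(\lambda(\xi)-\bar\lambda\right)\left(\frac1{g(\xi_0)}-\frac1{g(\xi_1)}\right).
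\]
If $\xi\leq\xi_0$, this quantity is positive, and convexity gives $H_\xi(\xi)\geq H_\xi(\xi_0)>H_\xi(\xi_1)$. If $\xi\geq\xi_1$, it is negative, and $H_\xi(\xi)\geq H_\xi(\xi_1)>H_\xi(\xi_0)$. In neither case is $\xi$ a minimum point, a contradiction.
\end{proof}

\begin{corollary}
Consider the standard lake \eqref{eq:standard} with $1/2<b<3/4$ and $n\geq2$. For a nonempty open set of discount rates and damage weights, the game has a feedback equilibrium but has no open-loop equilibrium at any initial state.
\end{corollary}

\begin{proof}
Since $b>1/2$, we have $g>0$ in $(0,+\infty)$. The derivative of $y\mapsto\log g(\sqrt y)$ at $y=x^2$ is $g'(x)/(2xg(x))$. At $x=1$ we have $g=g'=b-1/2$ and $g''=1/2$. So this ratio is positive there, and its logarithmic derivative is $1/(2b-1)-2>0$. Hence $\log g(\sqrt y)$ is not concave, and Theorems \ref{thm:feedback} and \ref{thm:open} both apply.
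\end{proof}

For $3\sqrt3/8\leq b<3/4$ this lake has monotone dynamics. It therefore belongs to the class of \cite{Bar1}, and by Remark \ref{rem:potential} it has open-loop equilibria whenever the discount rates coincide.

\section*{Appendix}

\begin{lemmaA}
Let $\varphi:(0,+\infty)\to\mathbb R$ be continuous and not concave. Assume that $\varphi(0+)=-\infty$, $\varphi(+\infty)=+\infty$, and $\varphi(y)/y\to0$ as $y\to+\infty$. Then, for some $c>0$, the set $Z_c$ of maximum points of $\varphi(y)-cy$ is compact and disconnected.
\end{lemmaA}

\begin{proof}
Each $Z_c$ is nonempty and compact, and $c\mapsto Z_c$ is upper semicontinuous. Moreover $\min Z_c\to+\infty$ as $c\to0$, and $\max Z_c\to0$ as $c\to+\infty$.

A function whose graph lies below a supporting line at each point is concave. So some $y_0>0$ belongs to no $Z_c$. The sets
\[
\{c>0:Z_c\subset(0,y_0)\},\qquad \{c>0:Z_c\subset(y_0,+\infty)\}
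\]
are open, disjoint and nonempty, hence they do not cover $(0,+\infty)$. For any $c$ outside both of them, $Z_c$ has points on each side of $y_0$ and does not contain $y_0$.
\end{proof}

\end{document}
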